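\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\plr}{\textsc{plr}}
\newcommand{\ek}{\mathit{ek}}
\newcommand{\key}{\mathit{key}}
\newcommand{\pk}{\mathit{pk}}
\DeclareMathOperator{\LWE}{LWE}
\DeclareMathOperator{\Gen}{Gen}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\KeyEx}{KeyEx}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Eval}{Eval}
\DeclareMathOperator{\Sim}{Sim}
\DeclareMathOperator{\bits}{bits}
\DeclareMathOperator{\pad}{pad}
\DeclareMathOperator{\polylog}{polylog}

\title{Computational Cryptogenography\\ from Learning with Errors}
\author{Claude}
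\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A random set of $l$ out of $n$ people want to publish a secret without being identified. All messages are public, no keys have been shared, and the other people just send random bits. Jakobsen showed that against an unbounded observer they can publish only a constant number of bits per leaker. We ask what happens if the observer, who only listens, runs in time polynomial in a security parameter $\lambda$. Assuming that learning with errors (LWE) is subexponentially hard, we show that for polynomial $n$ the leakers can publish a secret of \emph{any} polynomial length in three rounds, while the observer names a leaker with probability at most $l/n+\polylog(\lambda)/l$. In the other direction we show, with no hardness assumption, that Jakobsen's bound on the rate still holds against efficient observers when $l=O(\log\lambda)$. Our main tool is an anonymous steganography scheme with short keys based on LWE. The previous scheme needed obfuscation.

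\section{Introduction}
Some employees of a ministry have each, without telling anyone, made a copy of the same archive. They would all like the journalist Frank to have it. The security officer Eve reads everything that anyone posts, and she knows what is in the archive. She also searches Frank's desk every night, so whatever he can decode, she can decode too. Her only weakness is that she owns an ordinary computer.

The employees can tilt their everyday posts a little, so that the tilt is visible in the population as a whole but not in any one person. This gives Frank a few bits per employee, which is enough for a password and hopeless for an archive. So they try the obvious plan. One of them encrypts the archive and hides it in a holiday video, and afterwards they all leak the password. Unfortunately, Eve tries the password on every video, and arrests the owner of the one it opens.

What they need is a password that opens all the videos together and none of them alone, even though the other videos were made by people who have never heard of the plan. They also need to agree on this password without knowing who the others are. In this paper we show how to do both.

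\subsection{Previous Work and Our Results}
Cryptogenography was introduced by Brody, Jakobsen, Scheder and Winkler \cite{BJSW} for one leaker and one bit. Jakobsen \cite{Jak} (see also \cite{Thesis}) considered $l$ leakers who require that an unbounded observer never assigns any of them probability more than $c$ of being a leaker. He proved that the number of bits they can reliably publish, per leaker, is
\[C(c)=\frac{-\log(1-c)}{c}-\log(e),\]
and that the other people do not have to cooperate.

Later work asked whether cryptography can overcome this kind of limit. For a single leaker among people who do not cooperate, it cannot. Lower bounds were proved by Jakobsen and Orlandi \cite{JO} and by Agrikola, Couteau and Maier \cite{ACM}, and Quach, Tyner and Wichs \cite{QTW} ruled out any non-trivial anonymity against general polynomial-time observers. On the positive side, Jakobsen and Orlandi defined \emph{anonymous steganography}, which lets a leaker publish a long secret if she is given an anonymous channel for a short key. Their scheme uses homomorphic encryption and indistinguishability obfuscation, and they left a construction from simpler tools as a major open question. Obfuscation can now be based on a combination of several assumptions \cite{JLS}, but to our knowledge not on LWE alone.

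We prove three results. In all of them Eve is passive, and her running time, the number of people and the length of the secret are arbitrary polynomials in $\lambda$.

First, we construct anonymous steganography from LWE, with no obfuscation and no trusted setup (Theorem \ref{theo:steg}). The key has $\polylog(\lambda)$ bits if LWE is subexponentially hard. It has $\lambda^{\epsilon}$ bits, for any fixed $\epsilon>0$, if LWE with quasi-polynomial modulus is polynomially hard. The scheme meets the definitions of \cite{JO}. For long secrets its documents are a polylogarithmic factor longer than the secret, whereas in \cite{JO} they have the same length. This construction is the main technical contribution.

Second, we show that several leakers need no anonymous channel at all (Theorem \ref{theo:main}). Under subexponential LWE they can publish the whole secret in three rounds, and the suspicion against each person rises from $l/n$ to at most $l/n+\polylog(\lambda)/l$. Under the weaker assumption the same holds with $\lambda^\epsilon$ in place of $\polylog(\lambda)$. Thus the number of leakers needed does not grow with the length of the secret, and no bound on the number of bits per leaker survives. The plan of bootstrapping from a short key is that of \cite{JO}. Using their scheme in our protocol would give a similar result based on obfuscation.

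Third, we show unconditionally that at any rate $R>C(c)$ there is an attack that runs in time $2^{Rl}$ times a polynomial (Theorem \ref{theo:attack}). So for $l=O(\log\lambda)$ cryptography cannot improve on $C(c)$. Under subexponential LWE, the change from a bounded to an unbounded rate therefore happens between $\log\lambda$ and $\polylog(\lambda)$ leakers.

Our scheme is built from known lattice tools: homomorphic commitments \cite{GSW,GVW}, gadget trapdoors \cite{MP} and lossy matrices \cite{GKPV}. The idea of opening a long evaluated ciphertext with a short hint comes from candidate constructions of obfuscation \cite{BDGM,GP,WW}. We are closest to Wee and Wichs \cite{WW}, who make such openings safe by adding long, fresh LWE samples. For obfuscation those samples must be generated from a short description, and this is where assumptions beyond LWE enter. Our observation is that a leaker does not have to compress them. They look random, so she can post them as her document. We then reduce all the hints to a single one, using a tree with a separate key for each level, a layout also used for hashing in \cite{HW}.

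These are feasibility results, and the polynomials are far too large for practice. It is also essential that Eve only listens. The leakers find each other during the protocol, so an infiltrator who took part as a leaker would find them too.

\subsection{Paper Outline}
Section \ref{sec:prelim} contains the model and the lattice tools. In Section \ref{sec:steg} we construct the anonymous steganography scheme, and in Section \ref{sec:long} we use it to leak long secrets. Section \ref{sec:few} gives the attack on small groups of leakers. In Section \ref{sec:innocents} we replace the random bits of the non-leakers by more general conversation, and Section \ref{sec:open} lists some open problems.

\section{Preliminaries}\label{sec:prelim}
Logarithms are in base $2$, and $[M]=\{0,\dots,M-1\}$. We write $\|y\|$ for the largest absolute value of a coordinate of $y$, where elements of $\Z_q$ are represented in $[-q/2,q/2)$. For a string $t$, its prefix of length $r$ is $t^r$.

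Everything depends on a security parameter $\lambda$, which we take to be sufficiently large. \emph{Polynomial} means bounded by a polynomial in $\lambda$, \emph{efficient} means probabilistic polynomial time, and \emph{negligible} means $\lambda^{-\omega(1)}$. We write $Y\approx_s Y'$ if the statistical distance between $Y$ and $Y'$ is negligible, and $Y\approx_c Y'$ if every family of polynomial-size circuits has negligible advantage in telling them apart. Throughout the paper
\[\kappa=\lceil\log^2\lambda\rceil,\qquad \Lambda=2^\kappa,\qquad k=4\kappa,\qquad q=2^k=\Lambda^4 .\]
Any polynomial divided by $\Lambda$ is negligible. As $\Lambda$ and $q$ are powers of two, uniform elements of $[\Lambda]$ and $\Z_q$ are the same as uniform bit strings.

If $U$ is uniform on $[M]$ and $a$ is an integer, then $U$ and $U+a$ have statistical distance at most $|a|/M$. We refer to this as \emph{flooding}. We also need Bernstein's inequality: if $Y$ is a sum of independent variables, each within $1$ of its mean, and $Y$ has variance at most $V$, then for $g>0$
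\begin{align}
\Pr(Y\leq \E Y-g)\leq \exp\left(-\frac{g^2}{2V+2g/3}\right).\label{ineq:Bernstein}
\end{align}

\subsection{Model}
There are $n$ players $\plr_1,\dots,\plr_n$. A uniformly random set of $l$ of them are \emph{leakers} and the rest are \emph{innocents}. We let $L_i$ be $1$ if $\plr_i$ is a leaker and $0$ otherwise, and $L=(L_1,\dots,L_n)$. Each leaker is given the secret $X\in\{0,1\}^h$, which is independent of $L$. She has private randomness, and is not told who the other leakers are.

The players broadcast messages of prescribed lengths in a fixed number of rounds, and everyone sees who sent what. Innocents send independent uniform bits. A \emph{protocol} tells a leaker how to choose her messages, and specifies a public function $D$ that Frank applies to the transcript $T$. It is \emph{efficient} if the leakers' algorithm and $D$ are efficient. It is \emph{reliable} if $\Pr(D(T)\neq x|X=x)$ is negligible for all $x$.

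\begin{defi}\label{defi:safe}
A protocol is \emph{computationally $c$-safe} if for every value $x$ of the secret there is a random variable $T'$, jointly distributed with $L$, such that
\begin{itemize}
\item $(L,T)\approx_c(L,T')$, where $T$ is the transcript when $X=x$, and
\item $\Pr(L_i=1|T'=t)\leq c$ for all $i$ and all $t$ in the support of $T'$.
\end{itemize}
\end{defi}

Requiring $T'=T$ gives the notion of safety in \cite{Jak}. Suppose that an efficient Eve, who knows $x$, reads the transcript and then either accuses one player or stays silent. Definition \ref{defi:safe} implies that, up to a negligible term,
\begin{align}
\Pr(\text{Eve accuses a leaker})\leq c\Pr(\text{Eve accuses someone}).\label{ineq:accuse}
\end{align}
Indeed this holds exactly for $T'$, and both events can be recognised efficiently given $L$ and the transcript.

\subsection{Learning with errors}
Let $d=d(\lambda)$ satisfy $\kappa\leq d\leq\lambda$. Let $\chi$ be the discrete Gaussian on $\Z$ with parameter $2\sqrt d$, with its negligible tail outside $[-d,d]$ removed. The following is Regev's assumption \cite{Regev} for these parameters.

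\begin{defi}
The assumption $\LWE(d)$ says that for every polynomial $r$ we have $(A,As+e)\approx_c(A,y)$, where $A\in\Z_q^{r\times d}$, $s\in\Z_q^d$ and $y\in\Z_q^r$ are uniform and $e$ is drawn from $\chi^r$.
\end{defi}

By a hybrid argument, the same then holds for polynomially many independent pairs $(s,e)$ with a common $A$. Two choices of $d$ are of interest.
\begin{itemize}
\item If LWE in dimension $d$ with modulus $2^{O(\log^2d)}$ is hard for circuits of size polynomial in $d$, then $\LWE(\lceil\lambda^\gamma\rceil)$ holds for every fixed $\gamma\in(0,1)$.
\item By \emph{subexponential LWE} we mean that for some $\gamma\in(0,1)$ and all moduli up to $2^{d^\gamma}$, circuits of size $2^{d^\gamma}$ have advantage at most $2^{-d^\gamma}$. Then $\LWE(d)$ holds with $d=\lceil k^{1/\gamma}\rceil=\polylog(\lambda)$.
\end{itemize}

The next three lemmas are standard. We include proofs of the exact forms we need. Call a matrix $P\in\Z_q^{r\times3rk}$ \emph{regular} if, for uniform $u\in\{0,1\}^{3rk}$,
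\begin{align}
\left|\Pr(Pu=y)-q^{-r}\right|\leq q^{-r}/\Lambda\qquad\text{for all }y\in\Z_q^r.\label{ineq:regular}
\end{align}
In that case (\ref{ineq:regular}) also holds for uniform $u\in[\Lambda]^{3rk}$, as we see by conditioning on all but the lowest bit of each coordinate.

\begin{lemm}\label{lemm:regular}
A uniform $P\in\Z_q^{r\times 3rk}$ is regular with probability at least $1-\Lambda^{-2}$.
\end{lemm}
\begin{proof}
The difference of two distinct binary vectors $u,u'$ has a coordinate $\pm1$, so $Pu=Pu'$ with probability $q^{-r}$ over $P$. Hence
\[\E_P\sum_y\left(\Pr(Pu=y)-q^{-r}\right)^2\leq2^{-3rk}=q^{-3r}.\]
If $P$ is not regular, the sum exceeds $q^{-2r}\Lambda^{-2}$. By Markov's inequality this has probability at most $\Lambda^2q^{-r}\leq\Lambda^{-2}$.
\end{proof}

Let $G_r=I_r\otimes(1,2,\dots,2^{k-1})$. For $y\in\Z_q^r$ let $\bits(y)\in\{0,1\}^{rk}$ be its binary expansion, so that $G_r\bits(y)=y$. We put
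\[N=6dk,\qquad m=3Nk,\qquad G=G_N,\qquad \Gamma=G_d^{\top}.\]
The map $w\mapsto\Gamma w$ is an error correcting code: from $\Gamma w+e$ with $\|e\|<q/4$ we can efficiently \emph{decode} $w\in\Z_q^d$. The noisy value of $2^{k-1}w_i$ gives the lowest bit of $w_i$. Once this bit is subtracted, the noisy value of $2^{k-2}w_i$ gives the next, and so on.

We call the first $4dk$ coordinates of a vector in $\Z_q^N$ its \emph{upper part} and the last $2dk$ its \emph{lower part}. For $y,y'\in\Z_q^{dk}$ we let $\pad(y,y')$ be the vector with upper part $0$ and lower part $(y,y')$.

\begin{lemm}[Trapdoors, cf.\ \cite{MP}]\label{lemm:trapdoor}
We can efficiently sample $A\in\Z_q^{N\times d}$ and $Q\in\{0,1\}^{dk\times N}$ such that $QA=\Gamma$, the last $2dk$ columns of $Q$ are zero, and $A$ is within negligible statistical distance of uniform.
\end{lemm}
\begin{proof}
Choose $A'\in\Z_q^{3dk\times d}$, $A''\in\Z_q^{2dk\times d}$ and $Q'\in\{0,1\}^{dk\times3dk}$ uniformly. Let $A$ consist of $A'$, $\Gamma-Q'A'$ and $A''$ on top of each other, and let $Q=(Q'\;\,I\;\,0)$. If the transpose of $A'$ is regular, then the rows of $Q'A'$ are independent and each is within $1/\Lambda$ of uniform. Now use Lemma \ref{lemm:regular}.
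\end{proof}

Let $P\in\Z_q^{N\times m}$. A \emph{commitment under $P$} to a bit $b$ is a matrix $PS+bG$, where $S\in\{0,1\}^{m\times Nk}$ is uniform. We commit to a string $z$ by committing independently to each bit. If $P$ is regular and $z$ has polynomial length, the commitment is within negligible statistical distance of uniform.

A \emph{formula} is an expression $F(z)=\sum_\alpha\pi_\alpha(z)a_\alpha$, where $a_\alpha\in\Z_q^N$ and each $\pi_\alpha$ is a product of factors of the form $z_i$ or $1-z_i$. Its \emph{size} $|F|$ is the total number of such factors.

\begin{lemm}[Evaluation, cf.\ \cite{GSW,GVW}]\label{lemm:eval}
There is a deterministic efficient algorithm $\Eval$ such that for every $P$, every commitment $Z$ to $z$ under $P$ and every formula $F$,
\[\Eval(Z,F)=P\sigma+F(z),\]
where $\sigma\in\Z^m$ and $\|\sigma\|\leq Nk|F|$. The vector $\sigma$, called the \emph{opening}, can be computed efficiently from $Z$, $F$, $z$ and the randomness of the commitment.
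\end{lemm}
\begin{proof}
As $G-(PS+bG)=P(-S)+(1-b)G$, each factor with value $b$ has a public matrix $PS+bG$ in which the entries of $S$ are $0$ or $\pm1$. If $y=P\sigma+b'a$, then
\[(PS+bG)\bits(y)=P\bigl(S\bits(y)+b\sigma\bigr)+bb'a,\]
and the norm of the opening grows by at most $Nk$. For each $\alpha$, start from $y=a_\alpha$ and $\sigma=0$, and do this once for each factor of $\pi_\alpha$. Then add the results.
\end{proof}

\section{Anonymous steganography}\label{sec:steg}
In this section there is one leaker, and we do not yet ask how her key gets to Frank. The following definition is from \cite{JO}, with the requirement that documents look random made explicit.

\begin{defi}\label{defi:steg}
An \emph{anonymous steganography scheme} for $n$ documents and $h$-bit secrets consists of four efficient algorithms. A leaker in position $j$ with secret $x$ draws $\ek$ from $\Gen$ and posts the document $t_j=\Enc(\ek,x)$. When she has seen all the documents $t=(t_1,\dots,t_n)$, which are bit strings of equal length, she computes $\key=\KeyEx(\ek,t,j)$. For all $x$ we require the following.
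\begin{itemize}
\item \emph{Correctness.} Whatever the other documents are, $\Dec(\key,t)=x$.
\item \emph{Pseudorandomness.} On its own, $t_j$ is computationally indistinguishable from a uniform string.
\item \emph{Anonymity.} Fix positions $j\neq j'$ and any documents in the other positions. Let $V_j$ be $(t,\key)$ when the leaker is in position $j$ and $t_{j'}$ is uniform, and define $V_{j'}$ symmetrically. Then $V_j\approx_cV_{j'}$.
\end{itemize}
\end{defi}

\begin{theo}\label{theo:steg}
Assume $\LWE(d)$. For all polynomial $n\geq2$ and $h$ there is an anonymous steganography scheme in which $\key$ has $O(d^4\kappa^7)$ bits and each document has $O((h+d\kappa)\kappa^2)$ bits.
\end{theo}

We first describe the idea. The leaker posts LWE samples $Ar+e$ with pieces of the secret added. Her key contains a commitment to $j$ under a matrix $P$ whose columns are close to the column space of $A$. Using $\Eval$, Frank selects her sample without learning where it came from. He gets it with some vector $Pu$ added, so he holds a piece of the secret plus $Aw$ plus noise, for some $w\in\Z_q^d$. If he is given the \emph{hint} $w$, he can read the piece.

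One hint consists of $d$ numbers and lets him read $2d$ numbers. So two hints can be unlocked by a third, and in a binary tree only the hint at the root has to be in the key. The leaker cannot write the other hints into her document, because they depend on documents she has not yet seen. Instead she commits to a trapdoor that computes them, and lets Frank apply it inside the commitment.

\subsection{The scheme}
Let $\Delta\geq1$ be the smallest integer with $2^\Delta dk\geq h$. Binary strings $\nu$ of length $\Delta$ are \emph{leaves}, and shorter strings are \emph{nodes}. The \emph{level} of $\nu$ is its length, its children are $\nu0$ and $\nu1$, and the root is the empty string $\emptyset$. Extend $x$ with zeros and cut it into blocks $w_\nu\in\Z_q^d$, one for each leaf. Put
\[\mathcal V=[\Lambda]^m,\qquad\mathcal E=[\Lambda^2]^{4dk}\times[\Lambda^3]^{2dk}.\]
A document $t_i$ consists of a pair $(a_{i,\nu},v_{i,\nu})\in\Z_q^N\times\mathcal V$ for each node $\nu$. Every bit string of the right length is a document.

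\paragraph{Key generation.} For each level $s=0,\dots,\Delta-1$, sample $(A_s,Q_s)$ by Lemma \ref{lemm:trapdoor}. These pairs form $\ek$. We also put $Q_\Delta=0$.

\paragraph{Encoding.} For each node $\nu$, of level $s$, choose $r_\nu\in\Z_q^d$, $e_\nu\in\mathcal E$ and $v_{j,\nu}\in\mathcal V$ uniformly, and let
\[a_{j,\nu}=A_sr_\nu+e_\nu+\mu_\nu.\]
Here $\mu_\nu=\pad(\Gamma w_{\nu0},\Gamma w_{\nu1})$ if $s=\Delta-1$, and $\mu_\nu=0$ otherwise. The leaker does not need to know $j$ for this step.

\paragraph{Key extraction.} For each level $s<\Delta$, let $P_s=A_sB_s+E_s$, where $B_s\in\Z_q^{d\times m}$ is uniform and $E_s$ is drawn from $\chi^{N\times m}$. Let $Z_s$ be a commitment under $P_s$ to $(j,Q_{s+1})$, where $j$ is encoded in $\lceil\log n\rceil$ bits.

Put $y_\nu=0$ for each leaf. Working towards the root, define for each node $\nu$, of level $s$,
\begin{align}
v_\nu&=\sum_{i=1}^nv_{i,\nu}\bmod\Lambda\quad\in\mathcal V,\nonumber\\
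F_\nu(i,Q)&=a_{i,\nu}+\pad(Qy_{\nu0},Qy_{\nu1}),\label{eq:F}\\
y_\nu&=P_sv_\nu+\Eval(Z_s,F_\nu).\label{eq:y}
\end{align}
Here $F_\nu$ is a formula in the bits of $i$ and the entries of $Q$. It has one term of $\lceil\log n\rceil$ factors for each of the $n$ positions, and one term of one factor for each entry of $Q$. Finally decode $Q_0y_\emptyset$ to get a vector $w_\emptyset$, and output
\[\key=\bigl((A_s,P_s,Z_s)_{s<\Delta},\,w_\emptyset\bigr).\]

\paragraph{Decoding.} Compute all the $y_\nu$ by (\ref{eq:y}). This uses only $t$ and $\key$. Then work from the root towards the leaves. Given $w_\nu$ for a node of level $s$, decode the two halves of the lower part of $y_\nu-A_sw_\nu$ to get $w_{\nu0}$ and $w_{\nu1}$. Read $x$ from the leaves.

\medskip
There are $\Delta\leq\kappa$ levels. Each has $\lceil\log n\rceil+dkN=O(d^2\kappa^2)$ committed bits, and each of these takes $N^2k^2=O(d^2\kappa^4)$ bits to write down. This dominates the length of the key. A document has $(2^\Delta-1)(Nk+m\kappa)$ bits. So the lengths are as claimed in Theorem \ref{theo:steg}. By Lemma \ref{lemm:eval}, all openings have norm at most the polynomial
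\[\beta=Nk\bigl(n\lceil\log n\rceil+dkN\bigr).\]

\begin{prop}\label{prop:correct}
The scheme is correct, and under $\LWE(d)$ it is pseudorandom.
\end{prop}
\begin{proof}
For a node $\nu$ of level $s$, let $\sigma_\nu$ be the opening of $\Eval(Z_s,F_\nu)$, and let $u_\nu=v_\nu+\sigma_\nu\in\Z^m$. Then $\|u_\nu\|\leq2\Lambda$, and by Lemma \ref{lemm:eval}
\begin{align}
y_\nu=P_su_\nu+a_{j,\nu}+\pad(Q_{s+1}y_{\nu0},Q_{s+1}y_{\nu1}).\label{eq:opened}
\end{align}
Define the hint of $\nu$ to be
\begin{align}
w_\nu=r_\nu+B_su_\nu.\label{eq:hint}
\end{align}
We will show that these are the vectors found by $\KeyEx$ and $\Dec$. Put
\begin{align*}
M_\nu&=\pad(\Gamma w_{\nu0},\Gamma w_{\nu1}),\\
\eta_\nu&=\mu_\nu+\pad(Q_{s+1}y_{\nu0},Q_{s+1}y_{\nu1})-M_\nu.
\end{align*}
Substituting the definitions of $P_s$ and $a_{j,\nu}$ in (\ref{eq:opened}) gives
\begin{align}
y_\nu=A_sw_\nu+M_\nu+e_\nu+E_su_\nu+\eta_\nu.\label{eq:main}
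\end{align}
We have $\|E_su_\nu\|\leq2md\Lambda$. The vectors $M_\nu$ and $\eta_\nu$ have upper part zero, and $Q_s$ ignores lower parts. So multiplying (\ref{eq:main}) by $Q_s$ gives
\begin{align}
\|Q_sy_\nu-\Gamma w_\nu\|\leq N(\Lambda^2+2md\Lambda)\leq2N\Lambda^2.\label{ineq:trap}
\end{align}
This is less than $q/4$, so $\KeyEx$ finds the hint of the root.

On level $\Delta-1$ we have $\eta_\nu=0$, and on the other levels we can apply (\ref{ineq:trap}) to the children of $\nu$. In both cases
\begin{align}
\eta_\nu\text{ has upper part zero, and }\|\eta_\nu\|\leq2N\Lambda^2.\label{ineq:eta}
\end{align}
By (\ref{eq:main}), the vector $y_\nu-A_sw_\nu$ differs from $M_\nu$ by at most $\Lambda^3+2md\Lambda+2N\Lambda^2<q/4$. Thus $\Dec$ finds $w_{\nu0}$ and $w_{\nu1}$ from $w_\nu$, and by induction it finds $x$.

For pseudorandomness, notice that $\Enc$ does not use the $Q_s$, so we may take the $A_s$ to be uniform. By flooding we may add an independent sample from $\chi^N$ to each $e_\nu$. Then $\LWE(d)$ lets us replace all the $a_{j,\nu}$ by independent uniform vectors. The $v_{j,\nu}$ are uniform already.
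\end{proof}

\subsection{Anonymity}
Fix $x$, the positions $j,j'$ and the documents in the other positions. We will show anonymity even when Eve is given all the hints. In both experiments the $v_\nu$ are independent and uniform, and given everything else, each pair $(v_{j,\nu},v_{j',\nu})$ is uniform subject to giving the sum $v_\nu$. We can therefore leave these pairs out and keep only the sums. By \emph{level $s$} we now mean the tuple
\[\Bigl(A_s,P_s,Z_s,\ (a_{j,\nu},a_{j',\nu},v_\nu,y_\nu,w_\nu)_{\nu\in\{0,1\}^s}\Bigr).\]
The levels can be generated in the order $\Delta-1,\dots,0$. To generate level $s$ we need only $Q_{s+1}$ and the vectors $y$ and $w$ of the children. We call these vectors the \emph{input} of the level.

We now describe another way to generate a level, in which the leaker behaves as if she were allowed to speak last. Let $\{i,i'\}=\{j,j'\}$, and let $Q\in\{0,1\}^{dk\times N}$ be arbitrary. The procedure $\Sim(i,Q)$ chooses $A_s$ and $P_s$ uniformly and lets $Z_s$ be a commitment to $(i,Q)$ under $P_s$. Then it does the following for each node $\nu$ of the level.
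\begin{enumerate}
\item Choose $w_\nu\in\Z_q^d$ and $e_\nu\in\mathcal E$ uniformly, and let $y_\nu=A_sw_\nu+M_\nu+e_\nu$, where $M_\nu=\pad(\Gamma w_{\nu0},\Gamma w_{\nu1})$ as before.
\item Choose $a_{i',\nu}\in\Z_q^N$ and $u_\nu\in\mathcal V$ uniformly, and let
\[a_{i,\nu}=y_\nu-P_su_\nu-\pad(Qy_{\nu0},Qy_{\nu1}).\]
\item Now $F_\nu$ is determined by (\ref{eq:F}). Compute the opening $\sigma_\nu$ of $\Eval(Z_s,F_\nu)$, and let $v_\nu=u_\nu-\sigma_\nu\bmod\Lambda$.
\end{enumerate}
This procedure is efficient. Call $u\in\mathcal V$ \emph{interior} if all its coordinates are between $\beta$ and $\Lambda-1-\beta$. All but a fraction $2m\beta/\Lambda$ of $\mathcal V$ is interior. If $u_\nu$ is interior, the reduction modulo $\Lambda$ in step 3 has no effect.

The first lemma says that a simulated level reveals neither who spoke last nor which trapdoor was used.

\begin{lemm}\label{lemm:ideal}
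For every input there is a distribution, not depending on $i$ or $Q$, from which the output of $\Sim(i,Q)$ has negligible statistical distance. The bound is uniform over the input, $i$ and $Q$.
\end{lemm}
\begin{proof}
By Lemma \ref{lemm:regular} we can assume that $P_s$ is regular. Fix $A_s$, $P_s$, the randomness of the commitment and all the choices in step 1. The nodes are now independent, so consider one of them. Write $a=(a_{j,\nu},a_{j',\nu})$, and write $F^a$ for the formula (\ref{eq:F}) with these two vectors. Let
\[\Omega_\nu=\bigl\{(a,v)\in\Z_q^{2N}\times\mathcal V:\ P_sv+\Eval(Z_s,F^a)=y_\nu\bigr\}.\]
Applying (\ref{ineq:regular}) for each of the $q^{2N}$ values of $a$, we get
\begin{align}
0<|\Omega_\nu|\leq(1+1/\Lambda)\,q^N|\mathcal V|.\label{ineq:omega}
\end{align}

Steps 2 and 3 choose $(a_{i',\nu},u_\nu)$ uniformly from a set of size $q^N|\mathcal V|$ and map it to a pair $(a,v_\nu)$. If $u_\nu$ is interior, then
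\[P_sv_\nu+\Eval(Z_s,F^a)=P_su_\nu+a_{i,\nu}+\pad(Qy_{\nu0},Qy_{\nu1})=y_\nu,\]
so the pair lies in $\Omega_\nu$. The map is injective on the choices with $u_\nu$ interior, because $a$ determines $a_{i',\nu}$ and $\sigma_\nu$, and $u_\nu=v_\nu+\sigma_\nu$. By (\ref{ineq:omega}), the distribution of $(a,v_\nu)$ and the uniform distribution on $\Omega_\nu$ therefore have common mass at least
\[\frac{1-2m\beta/\Lambda}{1+1/\Lambda}.\]

So at negligible cost we can replace steps 2 and 3, at every node, by choosing $(a,v_\nu)$ uniformly from $\Omega_\nu$. The definition of $\Omega_\nu$ does not mention $i$, $Q$ or the randomness of the commitment. After the replacement, these affect the output only through $Z_s$. Since $P_s$ is regular, we can finally replace $Z_s$ by uniform matrices.
\end{proof}

The second lemma lets us replace a real level by a simulated one, provided that its own trapdoor is no longer needed. For $0\leq s\leq\Delta$, let $H_s(j)$ be the experiment in which levels $\Delta-1,\dots,s$ are generated by the real scheme with the leaker in position $j$, and levels $s-1,\dots,0$ by $\Sim(j,0)$. Its output is the list of all levels.

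\begin{lemm}\label{lemm:step}
Under $\LWE(d)$ we have $H_s(j)\approx_cH_{s+1}(j)$ for $0\leq s<\Delta$.
\end{lemm}
\begin{proof}
We change the way level $s$ is generated, in four steps.

\emph{Removing the trapdoor.} In real levels we compute the hints by (\ref{eq:hint}), which agrees with $\KeyEx$ at the root. If $s>0$, level $s-1$ commits to $(j,0)$. So $Q_s$ is not used anywhere in $H_s(j)$, and by Lemma \ref{lemm:trapdoor} we can take $A_s$ to be uniform.

\emph{Changing variables.} Consider a node $\nu$ of level $s$. The opening $\sigma_\nu$ does not depend on $v_\nu$. So instead of choosing $v_\nu$ uniformly, we can choose an independent uniform $u\in\mathcal V$ and let $v_\nu=u-\sigma_\nu\bmod\Lambda$. When $u$ is interior it equals $v_\nu+\sigma_\nu$. At negligible cost we can therefore use this $u$ as $u_\nu$ when computing $y_\nu$ and $w_\nu$ by (\ref{eq:opened}) and (\ref{eq:hint}). Equation (\ref{eq:main}) follows from these two, so it still holds.

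Given $u_\nu$, equation (\ref{eq:hint}) is a bijection between $r_\nu$ and $w_\nu$. Thus we get the same distribution if we choose $u_\nu$, $w_\nu$ and $e_\nu$ independently and uniformly, compute $y_\nu$ from (\ref{eq:main}), solve (\ref{eq:opened}) for $a_{j,\nu}$, and then compute $\sigma_\nu$ and $v_\nu$.

Now $e_\nu$ is used only in the sum $e_\nu+E_su_\nu+\eta_\nu$, and it is independent of the other two terms. The children of $\nu$ are leaves or belong to a real level, so (\ref{ineq:eta}) holds. Hence $E_su_\nu+\eta_\nu$ has norm at most $2md\Lambda$ in the upper part and at most $3N\Lambda^2$ in the lower part. The coordinates of $e_\nu$ in these parts are uniform on $[\Lambda^2]$ and $[\Lambda^3]$. By flooding we can replace the sum by $e_\nu$. Level $s$ is now generated exactly as in $\Sim(j,Q_{s+1})$, except that $P_s=A_sB_s+E_s$.

\emph{Using the assumption.} The matrices $B_s$ and $E_s$ now appear only through $P_s$, and the whole experiment can be run efficiently given $(A_s,P_s)$. By $\LWE(d)$ we can take $P_s$ to be uniform.

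\emph{Forgetting the next trapdoor.} Level $s$ is now generated by $\Sim(j,Q_{s+1})$. By Lemma \ref{lemm:ideal} we can use $\Sim(j,0)$ instead. This is $H_{s+1}(j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:steg}]
By Proposition \ref{prop:correct}, only anonymity remains. Lemma \ref{lemm:step} gives $H_0(j)\approx_cH_\Delta(j)$, and symmetrically $H_0(j')\approx_cH_\Delta(j')$. Using Lemma \ref{lemm:ideal} once for each level gives $H_\Delta(j)\approx_sH_\Delta(j')$. As $H_0(j)$ and $H_0(j')$ are the two real experiments, $V_j\approx_cV_{j'}$.
\end{proof}

\section{Leaking long secrets}\label{sec:long}

\subsection{Leaking a short key}
The key will be published by information theoretical cryptogenography. We use the mechanism from \cite{Jak}, in which a leaker sends a random message among those that match the secret. The codes used there are not explicit. As we can afford to lose a factor in the rate, we replace them by a vote on each bit.

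\begin{lemm}\label{lemm:vote}
Let $K$ be a power of two, let $\delta\geq1/l$, and suppose that $c=l/n+\delta\leq1$. There is a one-round protocol, running in time polynomial in $n$ and $K$, for leakers who all know a string $z\in\{0,1\}^K$, with the following properties.
\begin{enumerate}
\item For all values of $z$ and $L$, Frank recovers $z$ except with probability at most $K\exp(-l\delta/(28K))$.
\item There is a \emph{bad} event, determined by $z$ and the messages. Its probability is the same for all values of $z$ and $L$, and is at most $\exp(-l\delta/6)$.
\item For fixed $z$ and any messages that are not bad, each player has conditional probability at most $c$ of being a leaker.
\end{enumerate}
\end{lemm}
\begin{proof}
Let $b=l/n$, and let $M$ be the power of two in $[4n,8n)$. The interval from $b/(b+\delta/2)$ to $b/(b+\delta/4)$ has length at least $b\delta/4\geq1/M$, so it contains a multiple $p$ of $1/M$. Write $p=b/c'$, where $c'=b+\delta'$ and $\delta/4\leq\delta'\leq\delta/2$.

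Let $W_0$ be the first $pM$ elements of $[M]$ and $W_1$ the last $pM$. A message is a pair $(\alpha,\omega)\in[K]\times[M]$, and it \emph{matches} $z$ if $\omega\in W_{z_\alpha}$. A leaker sends a uniformly random matching message. The message of an innocent matches with probability $p$.

For each $\alpha$, Frank counts a message $(\alpha,\omega)$ as $+1$ if $\omega\in W_1\setminus W_0$ and as $-1$ if $\omega\in W_0\setminus W_1$. He guesses $z_\alpha=1$ if the total is positive, and $z_\alpha=0$ otherwise. Let $p'=\min(p,1-p)$, and suppose that $z_\alpha=1$. A leaker contributes $1$ with probability $p'/(pK)$, and otherwise $0$. An innocent contributes $1$ and $-1$ with probability $p'/K$ each. So the total has mean $g=lp'/(pK)$ and variance at most $g+2np'/K\leq3g/c'$. Moreover
\[c'g=\frac{lc'}{K}\min\left(1,\frac{\delta'}{b}\right)\geq\frac{l\delta'}{K}\geq\frac{l\delta}{4K}.\]
By (\ref{ineq:Bernstein}), the total is at most $0$ with probability at most $\exp(-c'g/7)$. The case $z_\alpha=0$ is symmetric, and a union bound gives the first claim.

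Let $Y$ be the number of matching messages, and let the bad event be $Y<l/c$. For all values of $z$ and $L$, the variable $Y-l$ is binomial with parameters $n-l$ and $p$. So $\E Y\geq np=l/c'$, which exceeds $l/c$ by at least $g'=l\delta/(2c')$. The variance is at most $np(1-p)=l\delta'/c'^2\leq g'/c'$. By (\ref{ineq:Bernstein}), the bad event has probability at most $\exp(-3c'g'/8)\leq\exp(-l\delta/6)$.

Finally, given a set of leakers, a list of messages has probability $(KM)^{-n}p^{-l}$ if all the leakers' messages match, and probability $0$ otherwise. So given the messages, the leakers form a uniform $l$-subset of the $Y$ players who match. Each conditional probability is then $0$ or $l/Y$.
\end{proof}

\subsection{The protocol}
The leakers must all vote for the same key, but only one of them can compute it. She passes it on to the others by public-key steganography \cite{vAH}, using Regev's encryption scheme \cite{Regev}.

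A public key is a matrix $\pk=(A\;\,As+e)$ with $3(d+1)k$ rows and $d+1$ columns, where $A$, $s$ and $e$ are as in $\LWE(d)$. To encrypt a bit $b$, add up a uniformly random subset of the rows, and add $bq/2$ to the last coordinate. To decrypt $(a,a')\in\Z_q^d\times\Z_q$, output $0$ if $a'-a\cdot s\in[-q/4,q/4)$ and $1$ otherwise. Strings are encrypted bit by bit.

Decryption is always correct, since $3(d+1)kd<q/4$, and a uniform ciphertext decrypts to a uniform bit. Under $\LWE(d)$, a public key is indistinguishable from a uniform matrix. If a uniform matrix is used as the public key, then by Lemma \ref{lemm:regular} the ciphertexts are within negligible distance of uniform, even given the matrix.

\begin{theo}\label{theo:main}
Assume $\LWE(d)$. Let $n$ and $h$ be polynomial, and suppose that
\[c=\frac ln+\frac{d^4\kappa^8}{l}<1.\]
Then there is an efficient, reliable and computationally $c$-safe three-round protocol in which $l$ leakers among $n$ players publish an $h$-bit secret.
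\end{theo}
\begin{proof}
Take the scheme from Theorem \ref{theo:steg}, and extend its keys with zeros to a length $K=O(d^4\kappa^7)$ that is a power of two. Take the vote from Lemma \ref{lemm:vote} with $\delta=d^4\kappa^8/l$. As $l\delta/K=\Omega(\kappa)$, both probabilities in that lemma are negligible. A leaker $\plr_i$ acts as follows.
\begin{enumerate}
\item She generates a public key $\pk_i$ and an encoding key $\ek_i$, and sends $\pk_i$ and $t_i=\Enc(\ek_i,x)$. She reads the message of every other player as a public key and a document.
\item She computes $\key_i=\KeyEx(\ek_i,t,i)$. For each of the $n$ players, including herself, she sends an encryption of $(0^\kappa,\key_i)$ under that player's public key.
\item She decrypts the $n$ ciphertexts addressed to her. Among those that start with $0^\kappa$, she takes the one whose sender has the smallest index. She votes for the key in it as in Lemma \ref{lemm:vote}.
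\end{enumerate}
Frank reads a key from the vote and applies $\Dec$ to the documents.

Fix $x$ and a value of $L$, and let $j$ be the smallest index of a leaker. A ciphertext sent by an innocent decrypts to a string starting with $0^\kappa$ with probability $1/\Lambda$. So except with probability $n^2/\Lambda$, all the leakers vote for $\key_j$. Reliability now follows from Lemma \ref{lemm:vote} and the correctness of the scheme.

To prove safety we change the experiment five times. Each change is undetectable by polynomial-size circuits, even if they know $x$ and $L$.
\begin{enumerate}
\item[(a)] All leakers vote for $\key_j$ without decrypting anything. We have just seen that this matters with negligible probability.
\item[(b)] The decryption keys are now unused. By $\LWE(d)$ we make the leakers' public keys uniform.
\item[(c)] All $n$ public keys are now uniform. By Lemma \ref{lemm:regular} we replace the whole second round by independent uniform bits.
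\item[(d)] For a leaker $i\neq j$, the key $\key_i$ is now unused. By pseudorandomness we make $t_i$ uniform.
\item[(e)] All documents except $t_j$ are now uniform, and the rest of the transcript can be generated efficiently from $L$ and $\key_j$. If $j\neq1$, we use anonymity to move the encoding to position $1$. That is, $t_1=\Enc(\ek,x)$, all other documents are uniform, and the leakers vote for $z=\KeyEx(\ek,t,1)$. This makes sense whether or not $\plr_1$ is a leaker.
\end{enumerate}
Let $T''$ be the resulting transcript, and let $z$ be the key that is voted for. Averaging over $L$, we have $(L,T)\approx_c(L,T'')$. In the new experiment $z$ and the first two rounds are jointly independent of $L$, and the third round is the vote for $z$.

Let $T'$ be a special symbol $\bot$ if the vote is bad, and let $T'=T''$ otherwise. Then $(L,T')\approx_s(L,T'')$. The bad event is independent of $L$, so $\Pr(L_i=1|T'=\bot)=l/n\leq c$. For any other value $t$, the probability $\Pr(L_i=1|T'=t)$ is an average of probabilities $\Pr(L_i=1|T''=t,z)$ over keys $z$ for which the vote in $t$ is not bad. By Lemma \ref{lemm:vote}, each of these is at most $c$.
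\end{proof}

\begin{coro}\label{coro:unbounded}
Fix $c\in(0,1)$. Under subexponential LWE there is an $l=\polylog(\lambda)$ such that, for all polynomial $n\geq2l/c$ and all polynomial $h$, there is an efficient, reliable and computationally $c$-safe protocol for $l$ leakers and $h$ bits. If we only assume that LWE with modulus $2^{O(\log^2d)}$ is polynomially hard, the same holds with $l\leq\lambda^\epsilon$ for any fixed $\epsilon>0$.
\end{coro}
\begin{proof}
Take $l=\lceil2d^4\kappa^8/c\rceil$ in Theorem \ref{theo:main}, with the two choices of $d$ from Section \ref{sec:prelim}.
\end{proof}

\section{Few leakers}\label{sec:few}
The upper bound $C(c)$ in \cite{Jak} uses the true conditional probabilities, which an efficient Eve may be unable to compute. We now give an attack that only needs to run Frank's function $D$.

After each bit, Eve estimates the probability that Frank would output the beginning of the secret if all the remaining bits were random. She then gives each player credit for the factor by which that player's bits have changed this probability. For one leaker, such estimates were used in \cite{JO,ACM}, and the multiplicative way of giving credit is from \cite{QTW}. What we add is a rule for making an accusation that handles many leakers and gives the constant $C(c)$. It rests on the following inequality, where $y_+=\max(y,0)$.

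\begin{lemm}\label{lemm:ineq}
Let $c\in(0,1)$ and $R>C(c)$. There is a $\theta\in(0,1)$ such that for all $M>0$
\[\frac1\theta\log(1-\theta+\theta M)\geq\log M+\frac{c}{1-c}(\log M-R)_+.\]
\end{lemm}
\begin{proof}
By concavity the left hand side is at least $\log M$. Let $a=1/(1-c)$, so that $a-1=c/(1-c)$, and take $\theta<1/a$. Using concavity again, with weights $1-a\theta$ and $a\theta$, we get
\[\frac1\theta\log(1-\theta+\theta M)\geq\frac{1-a\theta}{\theta}\log\frac{1-\theta}{1-a\theta}-a\log a+a\log M.\]
As $\theta\to0$, the sum of the first two terms on the right tends to
\[(a-1)\log(e)-a\log a=-(a-1)C(c).\]
So for a small enough $\theta$, not depending on $M$, the right hand side is at least $a\log M-(a-1)R=\log M+(a-1)(\log M-R)$.
\end{proof}

\begin{theo}\label{theo:attack}
For all $c,\delta\in(0,1)$ and $R>C(c)$ there is a constant $k_0$ such that the following holds. Consider any protocol with $l$ leakers and $\tau$ bits of communication, in which the leakers may even know each other and share keys. Suppose that $X$ is uniform on $\{0,1\}^h$, that $h\geq Rl+k_0$, and that $\Pr(D(T)=X)\geq1-\epsilon$. Then Eve, given $X$ and $T$, can name a leaker with probability at least $c(1-\epsilon-\delta)$, using $O(2^{Rl}\tau^4)$ evaluations of $D$ and polynomial work per evaluation. The implied constant depends only on $c$, $\delta$ and $R$.
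\end{theo}
\begin{proof}
Take $\theta$ from Lemma \ref{lemm:ineq}, let $k_0=1+\log(12/\delta)+\log(3/\delta)/\theta$, and let $h_0=\lceil Rl+k_0\rceil\leq h$. List the bits of the transcript round by round. For a prefix $t^r$, let $f(t^r)$ be $2^{-h_0}$ plus the probability that $D$ agrees with $X$ on the first $h_0$ bits when $t^r$ is completed with uniform bits. Then $f(t^{r-1})$ is the average of $f(t^{r-1}0)$ and $f(t^{r-1}1)$.

For each $r\leq\tau$, Eve computes estimates $\hat f(T^{r-1}0)$ and $\hat f(T^{r-1}1)$, by replacing the probability with its frequency among fresh random completions. She puts
\[\rho_r=\frac{2\hat f(T^r)}{\hat f(T^{r-1}0)+\hat f(T^{r-1}1)},\]
and lets $M_i$ be the product of the $\rho_r$ over the bits sent by $\plr_i$. She accuses $\plr_i$ with probability proportional to $g_i=(\log M_i-R)_+$. If all the $g_i$ are zero, she accuses anyone. We show that three events each fail with probability at most $\delta/3$.

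First, all $2\tau$ estimates are within a factor $1\pm1/(8\tau)$ of the truth. An estimate from $J$ samples has variance at most $f/J\leq2^{h_0}f^2/J$, so by Chebyshev's inequality $J=O(2^{h_0}\tau^3/\delta)$ samples are enough. On this event $\rho_r\geq(1-\frac1{4\tau})f(T^r)/f(T^{r-1})$, and therefore
\[\prod_iM_i\geq\frac{f(T)}{2f(T^0)}.\]

Second, $f(T^0)\leq6\cdot2^{-h_0}/\delta$. This follows from Markov's inequality, since the mean of $f(T^0)$ over $X$ is $2\cdot2^{-h_0}$.

Third,
\begin{align}
\prod_{i:L_i=0}(1-\theta+\theta M_i)\leq3/\delta.\label{ineq:innocents}
\end{align}
To see this, condition on $X$ and $L$, and imagine that Eve makes her two estimates for bit $r$ just before it is sent. If the sender is innocent, the bit is uniform, so $\rho_r$ has conditional mean exactly $1$, however bad the estimates are. The product in (\ref{ineq:innocents}) is affine in the sender's $M_i$, so its conditional mean does not change. If the sender is a leaker, the product does not change at all. Hence the product has mean $1$, and we can use Markov's inequality.

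With probability at least $1-\epsilon-\delta$, all three events happen and $D(T)=X$. Then $f(T)\geq1$, so
\[\sum_i\log M_i\geq Rl+k_0-\log(12/\delta).\]
Let $S_1$ and $S_0$ be the sums of the $g_i$ over the leakers and over the innocents. By the definition of $g_i$, and by Lemma \ref{lemm:ineq} and (\ref{ineq:innocents}),
\[\sum_{i:L_i=1}\log M_i\leq Rl+S_1,\qquad\sum_{i:L_i=0}\log M_i\leq\frac{\log(3/\delta)}{\theta}-\frac{c}{1-c}S_0.\]
Together these give $S_1\geq1+\frac c{1-c}S_0$. So in this case Eve accuses a leaker with probability $S_1/(S_0+S_1)>c$.
\end{proof}

\begin{coro}\label{coro:bounded}
Fix $c\in(0,1)$ and $R>C(c)$. If $l=O(\log\lambda)$, then every efficient, reliable and computationally $c$-safe protocol has $h\leq Rl+O(1)$.
\end{coro}
\begin{proof}
Choose $c'>c$ with $C(c')<R$, and $\delta>0$ with $c'(1-\delta)>c$. Let $k_0$ be the constant from Theorem \ref{theo:attack} for $c'$, $\delta$ and $R$. As $2^{Rl}$ is polynomial, the attack is efficient. Suppose that $h\geq Rl+k_0$ for infinitely many $\lambda$. For each of these there is a value of the secret for which Eve names a leaker with probability at least $c'(1-\delta)-o(1)$. This contradicts (\ref{ineq:accuse}).
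\end{proof}

\section{Hiding in ordinary conversation}\label{sec:innocents}
So far the innocents have sent uniform bits. As in \cite{Jak}, it is enough that they say something unpredictable and take no notice of the protocol. We use the rejection sampling method of \cite{HLvA}, so the leakers only have to be able to imitate an innocent.

Suppose that the players speak in cyclic order, and that an innocent's next message is drawn by an efficient sampler $\iota$ that takes the earlier messages as input. Messages are bit strings of a fixed polynomial length. Call $\iota$ \emph{unpredictable} if after every history, every message has probability at most $1/\Lambda$. After $\iota$ has been fixed, an independent uniform string $\xi_r$ of the same length is made public for each position $r$ in the conversation. We count these strings as part of the transcript, but they are not given to $\iota$.

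\begin{prop}
Suppose that the innocents follow an unpredictable $\iota$, and that the public random strings $\xi_r$ are available. Then Theorem \ref{theo:main} still holds, with polynomially many messages in place of three rounds. The leakers use $\iota$ only as a black box.
\end{prop}
\begin{proof}
In each round of our protocol all players send the same number of bits, so the bits can be sent one at a time in cyclic order. Let the $r$th message $\omega$ stand for the bit $\xi_r\cdot\omega\bmod2$. A leaker calls $\iota$ up to $\lambda$ times and sends the first sample that stands for the bit she wants. If there is none, she sends the last sample.

The history before position $r$ is independent of $\xi_r$. Given this history, the bias $\E_\omega(-1)^{\xi_r\cdot\omega}$ has mean square over $\xi_r$ equal to the collision probability of $\iota$, which is at most $1/\Lambda$. So except with negligible probability, all the biases are at most $\Lambda^{-1/4}$ in absolute value. In that case a leaker sends the wrong bit with negligible probability. Also, an innocent's message is within negligible distance of what she would send if she chose a uniform bit and followed the leakers' rule.

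Thus, jointly with $L$ and up to negligible distance, the new transcript is $\Phi(T)$. Here $T$ is the transcript from Theorem \ref{theo:main}, and $\Phi$ is the efficient random map that chooses the $\xi_r$ and applies the leakers' rule to every bit. Frank recovers $T$ except with negligible probability. The randomness of $\Phi$ is independent of $L$ and of its argument. So if $T'$ satisfies Definition \ref{defi:safe} for $T$, then $\Phi(T')$, with $\Phi(\bot)=\bot$, satisfies it for the new transcript.
\end{proof}

\section{Open problems}\label{sec:open}
Corollaries \ref{coro:unbounded} and \ref{coro:bounded} leave a gap between logarithmically and polylogarithmically many leakers. Is there a plausible assumption under which every $l=\omega(\log\lambda)$ is enough, and is the exponent in Theorem \ref{theo:attack} the right one?

Our protocol fails if Eve can take part as a leaker. It would be interesting to know whether an unbounded rate is possible when the leakers must also stay hidden from each other.

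Finally, we use a superpolynomial modulus for the flooding, and public-key encryption to let the leakers agree on a key. We do not know whether a polynomial modulus is enough, or whether one-way functions alone allow any rate above $C(c)$.

\end{document}
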